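# Influence Functions and the Two Directions of the Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract (English)

Bombari showed that, for a ridge-regularized Gaussian generative model in the thermodynamic limit, the excess Kullback–Leibler (KL) divergence $\mathcal D$ and the Leave-One-Out (LOO) influence density $\mathcal I$ satisfy $C(\sigma^2)\,\mathcal I\le\mathcal D\le\mathcal I$. That proof computes $\mathcal I$ through leverage scores and relates it to $\mathcal D$ through the self-consistent equation of the Marchenko–Pastur law. We give a proof that needs neither step. Subtracting the two definitions at finite size leaves a KL divergence in the reverse direction, which is non-negative, and a small error. Random matrix theory serves only to identify the limits. The argument also gives finite-size bounds for every data distribution with finite second moments, including spiked models.

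## Abstract (Italiano)

Presentiamo una dimostrazione elementare delle disuguaglianze di Bombari tra la divergenza KL in eccesso e la densità di influenza LOO. La differenza tra le due quantità è, a meno di un piccolo errore, una divergenza KL nella direzione opposta. L'argomento vale a dimensione finita e per ogni distribuzione con momenti secondi finiti.

# Chapter 1. Introduction

*Simplify, simplify.* – Henry David Thoreau

Take one picture out of an album, train a generative model on the rest, and ask it how plausible the missing picture is. Then put the picture back, retrain, and ask again. If the answer changes a great deal, the model depends on this particular album, and we suspect that it is far from the distribution the pictures came from. For Gaussian models this suspicion is a theorem.

## 1.1 Generalization in Linear Generative Models

Kadkhodaie, Guth, Simoncelli and Mallat [3] tested generalization by comparing diffusion models trained on disjoint data. Maillard and Goldt [2] analysed this test for linear models and related it to an excess KL divergence. Bombari [1] then controlled the same divergence with a single training set. We use the definitions of [1].

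Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d., with $n\ge2$ and finite second-moment matrix $\Sigma^\star=\mathbb E\,x_1x_1^\top$. Fix a regularization $s=\sigma^2>0$. The fitted covariance, its LOO version and the regularized target are

$$
A=\frac1n\sum_{j=1}^n x_jx_j^\top+s\mathbb I,\qquad B_i=\frac{nA-x_ix_i^\top}{n-1},\qquad T=\Sigma^\star+s\mathbb I .
$$

In [1], $A$ and $B_i$ are called $\hat\Sigma_n$ and $\hat\Sigma_{(-i)}$. Write $p(\cdot\mid M)$ for the density of $\mathcal N(0,M)$ and $\mathrm{KL}(M\|N)$ for $d_{\rm KL}[\mathcal N(0,M)\,\|\,\mathcal N(0,N)]$. The **influence** of $x_i$ is

$$
\Delta_i=\log p(x_i\mid A)-\log p(x_i\mid B_i).
$$

The **influence density**, its mean, and the **excess KL divergence** are

$$
\widehat{\mathcal I}_n=\frac1{nd}\sum_{i=1}^n\Delta_i,\qquad \mathcal I_n=\mathbb E\,\widehat{\mathcal I}_n,\qquad \mathcal D_n=\frac1d\,\mathbb E\,\mathrm{KL}(A\|T).
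$$

The main result of [1] is the upper bound below (Theorem 3.2.1 there), complemented by the lower bound (Section 3.3 there).

**Theorem 1.1.1 (Bombari).** *Let $x_i\sim\mathcal N(0,\mathbb I)$, and let $n,d\to\infty$ with $d/n\to\gamma$. For every $\sigma^2>0$ and every $\gamma\in(0,\infty)$, the limits $\mathcal D=\lim\mathcal D_n$ and $\mathcal I=\lim\widehat{\mathcal I}_n$ (almost surely) exist and satisfy*

$$
C(\sigma^2)\,\mathcal I\le\mathcal D\le\mathcal I,\qquad\text{where}\quad C(t)=t(1+t)\log(1+1/t)-t .
$$

## 1.2 Influence and Generalization in the Literature

**The original proof.** The only earlier proof we know is that of [1]. It uses the determinant lemma and the Sherman–Morrison identity to express $\Delta_i$ through a leverage score. The Hanson–Wright inequality and the Marchenko–Pastur law give the limit of the leverages, and hence a closed form for $\mathcal I$. Separately, $\mathcal D$ is bounded using $-\log\nu\le\nu^{-1}-1$. Finally, the self-consistent equation for the Stieltjes transform shows that this bound equals the closed form.

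**Stability.** The quantity $\Delta_i$ is the LOO memorization score of van den Burg and Williams [4]. The link between a mean self-influence and the gap between test and training loss is a basic idea of algorithmic stability; see Bousquet and Elisseeff [5], and [6, Appendix G.3] for a recent version.

**Exact formulas for the gap.** Efron [7] expressed this gap as a covariance in exponential families. Aminian et al. [8] showed that for the Gibbs algorithm it is proportional to a symmetrized KL information. Our identity (3.1) is an analogue of the latter for the ridge covariance estimator.

## 1.3 Contribution

We compare the two quantities without evaluating either of them. Directly from the definitions,

$$
\mathcal I_n=\frac1d\,\mathbb E\,\mathrm{KL}(A\|T)+\frac1d\,\mathbb E\,\mathrm{KL}(T\|B_1)+O\Big(\frac1d+\frac1n\Big).
$$

The first term is $\mathcal D_n$ and the second is non-negative. This removes the leverage formula, the concentration of the leverages and the Stieltjes transform from the proof.

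Chapter 2 writes out the definitions and checks that the limits exist. Sections 3.1 and 3.2 prove the two bounds. Section 3.3 adds an exact finite-size inequality, which Theorem 1.1.1 does not need. The only result we quote is the Marchenko–Pastur convergence theorem, stated in Appendix A.

# Chapter 2. Influence Functions

*Un seul être vous manque, et tout est dépeuplé.* – Alphonse de Lamartine

## 2.1 Definitions and Setup

For positive definite $M$ and $N$, let $\nu_j>0$ be the eigenvalues of $N^{-1}M$. Then

$$
2\,\mathrm{KL}(M\|N)=\operatorname{Tr}(N^{-1}M)-d+\log\det N-\log\det M=\sum_{j=1}^d(\nu_j-1-\log\nu_j)\ \ge 0. \tag{2.1}
$$

Since $\mathbb EA=T$, this gives

$$
2d\,\mathcal D_n=\log\det T-\mathbb E\log\det A. \tag{2.2}
$$

The expectations we take are finite because $A,B_i\succeq s\mathbb I$ and $\mathbb E|x_1|^2<\infty$.

We also need a standard rank-one estimate (cf. [9]). Put $A_i=A-x_ix_i^\top/n$, so that $s\mathbb I\preceq A_i\preceq A$ and $B_i=\frac n{n-1}A_i$. The matrix

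$$
R_i=A_i^{-1}-A^{-1}=A_i^{-1}(A-A_i)A^{-1}
$$

has rank at most one and satisfies $0\preceq R_i\preceq\mathbb I/s$. Hence

$$
B_i^{-1}-A^{-1}=R_i-\tfrac1nA_i^{-1}\preceq R_i,\qquad 0\le\operatorname{Tr}R_i\le 1/s. \tag{2.3}
$$

## 2.2 The Leave-One-Out Influence Function

Let $\ell_i=\log\det B_i-\log\det A$. Since $B_i\preceq\frac n{n-1}A$, we have $\ell_i\le d/(n-1)$. By the formula for the Gaussian density,

$$
2\Delta_i=\ell_i+x_i^\top B_i^{-1}x_i-x_i^\top A^{-1}x_i .
$$

The average of $x_i^\top A^{-1}x_i$ over $i$ is $\operatorname{Tr}[A^{-1}(A-s\mathbb I)]=d-s\operatorname{Tr}A^{-1}$. Therefore

$$
2d\,\widehat{\mathcal I}_n=\frac1n\sum_{i=1}^n\big(\ell_i+x_i^\top B_i^{-1}x_i\big)-d+s\operatorname{Tr}A^{-1}. \tag{2.4}
$$

The summands have the same law, and $x_i$ is independent of $B_i$. Writing $B=B_1$, we obtain

$$
2d\,\mathcal I_n=\mathbb E\big[\log\det B-\log\det A+\operatorname{Tr}(B^{-1}\Sigma^\star)-d+s\operatorname{Tr}A^{-1}\big]. \tag{2.5}
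$$

## 2.3 Asymptotic Behaviour

This section shows that $\mathcal D_n$ and $\mathcal I_n$ tend to the quantities in Theorem 1.1.1. The finite-size inequalities of Chapter 3 do not depend on it.

**Lemma 2.3.1.** *In the setting of Theorem 1.1.1, let $\lambda$ follow the Marchenko–Pastur law of ratio $\gamma$, and put $\nu=(\lambda+s)/(1+s)$. Then*

$$
\mathcal D_n\to\mathcal D=-\tfrac12\mathbb E_{MP}\log\nu,\qquad \widehat{\mathcal I}_n\to\mathcal I=\tfrac12\mathbb E_{MP}[\nu^{-1}-1].
$$

*The second limit holds almost surely and in $L^1$. In particular $\mathcal I_n\to\mathcal I$.*

*Proof.* Let $\nu_j\ge s/(1+s)$ be the eigenvalues of $A/(1+s)$, and let $J$ be an independent uniform index. By Theorem A.1.1, $\nu_J$ converges in law to $\nu$. As $\nu_J$ is bounded away from zero and has mean one, $\log\nu_J$ is bounded in $L^2$, hence uniformly integrable. By (2.2), $2\mathcal D_n=-\mathbb E\log\nu_J\to-\mathbb E_{MP}\log\nu$.

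Next put $\xi_i=x_i^\top B_i^{-1}x_i-\operatorname{Tr}B_i^{-1}$. Then (2.4) reads

$$
2\,\widehat{\mathcal I}_n=\frac1d\sum_{j=1}^d(\nu_j^{-1}-1)+\frac1{nd}\sum_{i=1}^n\Big[\operatorname{Tr}(B_i^{-1}-A^{-1})+\ell_i+\xi_i\Big].
$$

The first term is bounded and tends to $\mathbb E_{MP}[\nu^{-1}-1]$ almost surely, by Theorem A.1.1. Each bracket has $L^4$ norm $O(\sqrt d)$:

- The trace is $O(1)$ by (2.3).
- We have $\ell_i\le d/(n-1)$, while $\mathrm{KL}(A\|B_i)\ge0$ gives $\ell_i\ge d-\operatorname{Tr}(B_i^{-1}A)\ge-|x_i|^2/(ns)$. So $\ell_i$ is $O(1)$ in $L^4$.
- Given $B_i$, the variable $\xi_i$ has the law of $\sum_j\mu_j(g_j^2-1)$, where the $g_j$ are independent standard Gaussians and the $\mu_j\in(0,1/s]$ are the eigenvalues of $B_i^{-1}$. Expanding the fourth power gives $\mathbb E\xi_i^4\le(12d^2+60d)/s^4$.

By Minkowski's inequality the second term has fourth moment $O(n^{-2})$. It therefore tends to zero in $L^1$ and, by Borel–Cantelli, almost surely. ∎

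# Chapter 3. Bounds on $\mathcal D$

*The way up and the way down are one and the same.* – Heraclitus

In this chapter the data may have any distribution with finite second moments.

## 3.1 Bounding the Divergence

**Theorem 3.1.1.** *For all $n\ge2$, $d\ge1$ and $s>0$,*

$$
\mathcal D_n\le\mathcal I_n+\frac1{2d}.
$$

*Proof.* Subtract (2.2) from (2.5). The terms $\log\det A$ cancel. Substituting $\Sigma^\star=T-s\mathbb I$ and using (2.1), we find

$$
\boxed{\,2d\,(\mathcal I_n-\mathcal D_n)=2\,\mathbb E\,\mathrm{KL}(T\|B)-s\,\mathbb E\operatorname{Tr}(B^{-1}-A^{-1}).\,} \tag{3.1}
$$

The divergence is non-negative, and $s\operatorname{Tr}(B^{-1}-A^{-1})\le1$ by (2.3). ∎

Letting $n,d\to\infty$ gives $\mathcal D\le\mathcal I$.

## 3.2 Sandwiching the Bounds

For the other direction we keep Bombari's device of adding the mean-zero term $\nu-1$ before comparing pointwise [1, Section 3.3.2]. Formula (2.5) lets us apply it at finite size, and an integral formula makes the required monotonicity evident.

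**Theorem 3.2.1.** *If $\Sigma^\star\preceq L\,\mathbb I$ with $L>0$, then*

$$
\mathcal I_n\le\frac{\mathcal D_n}{C(s/L)}+\frac1{2(n-1)}+\frac L{2sd}.
$$

*Proof.* The eigenvalues $\nu_j$ of $T^{-1}A$ are at least $\nu_0=s/(s+L)$, and $\mathbb E\sum_j(\nu_j-1)=0$. In (2.5), use $\ell_1\le d/(n-1)$ together with $\operatorname{Tr}(B^{-1}\Sigma^\star)\le\operatorname{Tr}(A^{-1}\Sigma^\star)+L/s$, which follows from (2.3). This gives

$$
2d\,\mathcal I_n-\frac d{n-1}-\frac Ls\ \le\ \mathbb E\operatorname{Tr}(A^{-1}T)-d\ =\ \mathbb E\sum_j(\nu_j+\nu_j^{-1}-2). \tag{3.2}
$$

For every $\nu>0$, direct integration shows that

$$
\nu-1-\log\nu=(\nu+\nu^{-1}-2)\int_0^1\frac{u\,du}{u+(1-u)/\nu}.
$$

The integral is positive, increases with $\nu$, and equals $C(s/L)$ at $\nu=\nu_0$. By (2.1), the right side of (3.2) is therefore at most $2d\,\mathcal D_n/C(s/L)$. ∎

Taking $L=1$ and letting $n,d\to\infty$ gives $C(\sigma^2)\,\mathcal I\le\mathcal D$. **This completes the proof of Theorem 1.1.1.**

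## 3.3 Removing the Finite-Size Correction

The reverse divergence that we discarded in (3.1) is large enough to absorb the error term.

**Theorem 3.3.1.** *For all $n\ge2$, $d\ge1$ and $s>0$, we have $\mathcal D_n\le\mathcal I_n$.*

*Proof.* Taking the trace of $(A^{-1}-B^{-1})A(A^{-1}-B^{-1})\succeq0$ gives

$$
\operatorname{Tr}(B^{-1}-A^{-1})\le\operatorname{Tr}[B^{-2}(A-B)].
$$

Here $A-B=(x_1x_1^\top-B)/n$, whose conditional mean given $B$ is $(T-s\mathbb I-B)/n$. Put $Q=\frac snB^{-1}$, so that $0\prec Q\preceq\frac12\mathbb I$. The matrix $B'=(\mathbb I-Q)^{-1}B$ is positive definite, since its factors are positive definite and commute. By (3.1) and (2.1),

$$
\begin{aligned}
2d\,(\mathcal I_n-\mathcal D_n)&\ge\mathbb E\big[2\,\mathrm{KL}(T\|B)-\operatorname{Tr}(QB^{-1}T)+\operatorname{Tr}(Q+nQ^2)\big]\\
&=\mathbb E\big[2\,\mathrm{KL}(T\|B')+\operatorname{Tr}\big(\log(\mathbb I-Q)+Q+nQ^2\big)\big].
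\end{aligned}
$$

The divergence is non-negative. So is the trace, because $\log(1-t)\ge-t-t^2$ on $[0,\frac12]$. ∎

# Chapter 4. Conclusion

Up to a vanishing error, the mean influence density is the sum of the two directed KL divergences, per dimension, between the fitted model and the regularized target. The excess divergence is one of the two summands, which explains why $\mathcal D\le\mathcal I$.

### On the choice of framework

The proof uses the Gaussian form of the *model*, but the finite-size inequalities do not require Gaussian or isotropic *data*. In particular, Theorems 3.2.1 and 3.3.1 apply to $\Sigma^\star=\mathbb I+\beta uu^\top$ with $|u|=1$, $\beta\ge0$ and $L=1+\beta$. For the mean influence density, this answers the questions on spiked covariances and finite sizes raised in [1, Chapter 5].

### Future directions

At finite size our inequalities concern averages over the training set. We proved that a single training set reproduces the average in the limit only in the setting of Theorem 1.1.1, and it would be useful to know the weakest assumptions under which this holds. Non-linear denoisers are not covered by our argument.

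# Appendix A. Random Matrix Theory

## A.1 The Marchenko–Pastur Law

For almost sure statements we take $d=d(n)$ and read the coordinates of the samples from one infinite array of independent standard Gaussians.

**Theorem A.1.1** ([10]; [11, Chapter 3]). *If $d/n\to\gamma\in(0,\infty)$, then almost surely the empirical eigenvalue distribution of $\frac1n\sum_ix_ix_i^\top$ converges weakly to the probability measure*

$$
(1-\gamma^{-1})^+\,\delta_0+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\lambda}\,\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda,\qquad\lambda_\pm=(1\pm\sqrt\gamma)^2 .
$$

Our proof uses only that this limit exists and is deterministic.

## A.2 Agreement with the Leverage Formula

The proof needs no closed form for $\mathcal I$, but it is quick to check that Lemma 2.3.1 agrees with the one in [1]. Put $m=\mathbb E_{MP}[(\lambda+s)^{-1}]$ and $\mathcal K=\mathbb E_{MP}[\lambda/(\lambda+s)]=1-sm$. The classical equation $m(1-\gamma+s+\gamma sm)=1$ [11, Chapter 3] says that $m(1-\gamma\mathcal K)=\mathcal K$. Hence

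$$
2\,\mathcal I=(1+s)m-1=m-\mathcal K=\frac{\gamma\mathcal K^2}{1-\gamma\mathcal K},
$$

which is equation (2.39) of [1].
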